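# Support Augmentation by Greedy Merging and a Direct Reduction from SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferudun studied the least number of cells that must be added to a support in a Cartesian table so that it projects onto the full table of every maximal clique of a chordal graph. On a clique path this number is the width of a poset, and it is computable in polynomial time from explicitly listed clique tables. On a fixed six-variable graph, with three binary and three growing alphabets, the decision problem is NP-complete. We give short direct proofs of both results. For paths, one greedy procedure replaces Dilworth's theorem and the maximum matching algorithm. For hardness, a reduction from SAT with one cycle of binary choices per variable replaces the NP-completeness of Latin square completion. The only substantial theorem assumed is that SAT is NP-complete.

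## 1 Repairs and the main theorem

Let $G$ be a chordal graph on a finite nonempty set $V$ of variables, where $v\in V$ takes values in a finite nonempty alphabet $\mathcal I_v$. For $Q\subseteq V$, the elements of $\mathcal I_Q=\prod_{v\in Q}\mathcal I_v$ are the *configurations* on $Q$. Those on $V$ are *cells*. A cell $x$ *covers* its restrictions $x_Q$.

Fix a nonempty support $S\subseteq\mathcal I_V$. For each maximal clique $Q$, call a configuration on $Q$ *missing* if no cell of $S$ covers it. Let $M_Q$ be the set of these configurations, and put $N=\sum_Q|M_Q|$. A *repair* is a subset of $\mathcal I_V\setminus S$ that covers every missing configuration, and $\tau_G(S)$ is the least size of a repair. Cells of $S$ cover nothing missing, so allowing them would not change this minimum.

An ordering $Q_1,\dots,Q_q$ of the maximal cliques is a *clique path* if each variable occurs in an interval of them. In all complexity statements, the input lists the variables, the support and the tables $\mathcal I_Q$ of the maximal cliques explicitly.

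**Theorem 1** (Ferudun [1]).

1. *Given a clique path, define a relation on $\mathcal P=\{(i,u):u\in M_{Q_i}\}$ by*
$$
(i,u)<(j,v)\iff i<j\ \text{ and $u,v$ agree on } Q_i\cap Q_j .
$$
*Let $\nu$ be the size of a maximum matching in the bipartite graph on two copies of $\mathcal P$ whose edges are the pairs $p_Lp'_R$ with $p<p'$. Then $<$ is a strict partial order,*
$$
\tau_G(S)=\operatorname{width}(\mathcal P)=N-\nu ,
$$
*and a smallest repair can be found in polynomial time.*

2. *The graph $G$ with maximal cliques $ABC$, $ABX$, $ACY$, $BCZ$ is chordal and has treewidth two. Give $A,B,C$ the alphabet $[n]$ and $X,Y,Z$ the alphabet $\{0,1\}$. On input $n$, $S$ and $k$, it is NP-complete to decide whether $\tau_G(S)\le k$.*

Section 2 proves the first part and Section 3 the second. Section 4 shows why the order of the greedy steps matters.

### Comparison with earlier work

The proof in [1], the only earlier one we know, translates each part into a classical problem. We keep its two elementary translations and reprove them: cells correspond to chains of $\mathcal P$, and the bits $X,Y,Z$ mark pairs that must be covered. Our contribution is to remove the results invoked after these translations.

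For part (1), [1] applies Dilworth's theorem [2] and a maximum matching algorithm, and gives a second algorithm by circulation. We use one more property of $\mathcal P$, Lemma 2, whose proof also gives transitivity. It makes merging the two closest chains always safe, and undoing the merges yields a maximum antichain. The correspondence between matchings and chain partitions is Fulkerson's [3]. Our closest pair is a bisimplicial edge, in the sense of Golumbic and Goss [4], of the part of the bipartite graph not yet matched. The use of such elimination orders for matching is known; see Chang [5].

For part (2), [1] cites Colbourn's theorem that Latin square completion is NP-complete [6]. That theorem adapts Holyer's reduction for partitioning edges into triangles [7], which glues triangulated tori, and then embeds the resulting graph in a partial Latin square. The embedding could be bypassed here, but the tori remain even in the simplified triangle reduction of [8, Section 3]. We instead use the freedom that covering has over partitioning: a cell may cover an unneeded pair, or repeat one. Each clause then becomes a single required pair, and unused literals need no disposal. Enforcing a consistent truth value around a cycle is a standard idea, as in the reduction to three-dimensional matching in [9, Section 3.1.2].

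## 2 Greedy merging on a clique path

Call $\ell(i,u)=i$ the *level* of $(i,u)\in\mathcal P$.

**Lemma 2** (Zigzags). *Let $p_0,\dots,p_r\in\mathcal P$, with $p_{s-1}<p_s$ or $p_s<p_{s-1}$ for $1\le s\le r$. If $\ell(p_0)<\ell(p_r)$ and every $\ell(p_s)$ lies in $[\ell(p_0),\ell(p_r)]$, then $p_0<p_r$.*

*Proof.* A variable common to the cliques of $p_0$ and $p_r$ lies in every clique between them. So every $p_s$ assigns it a value, and consecutive terms assign it the same value. $\square$

*Proof of Theorem 1(1).* The relation $<$ is irreflexive, and Lemma 2 with $r=2$ shows that it is transitive.

For nonempty chains $K,L$, write $K\prec L$ if $\max K<\min L$, and call $\ell(\min L)-\ell(\max K)$ the *gap* of this pair. Starting from the partition of $\mathcal P$ into singletons, repeat the following step as long as possible:

> Choose parts $K\prec L$ with the smallest gap, and replace them by the chain $K\cup L$.

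Let $k$ be the final number of parts. We prove
$$
\operatorname{width}(\mathcal P)\ \le\ \tau_G(S)\ \le\ N-\nu\ \le\ k\ \le\ \operatorname{width}(\mathcal P). \tag{1}
$$

*First inequality.* Two elements covered by the same cell are comparable, so the elements of an antichain need distinct cells.

*Second inequality.* Read the edges of a maximum matching as arcs $p\to p'$. Levels increase along arcs, and all in-degrees and out-degrees are at most one. The arcs therefore split $\mathcal P$ into $N-\nu$ chains. The configurations in a chain agree on all shared variables, so one cell covers them all.

*Third inequality.* Each of the $N-k$ merges gives an edge $(\max K)_L(\min L)_R$. Afterwards $\max K$ is never again the top of a part, nor $\min L$ the bottom of one. These edges form a matching, so $N-k\le\nu$.

*Fourth inequality.* Call a family of chains *free* if $\prec$ holds between none of its members. The $k$ final parts are free. We show that a free family of $k$ parts still exists after each merge is undone. Once all merges are undone, it is an antichain of size $k$.

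Consider undoing the merge of $K\prec L$. If the free family does not contain $K\cup L$, keep it. Otherwise, try replacing $K\cup L$ by $K$, and try replacing it by $L$. Since $K$ has the same bottom as $K\cup L$, the first attempt fails only if $K\prec L'$ for some other member $L'$. Likewise, the second fails only if $K'\prec L$ for some other member $K'$. If both fail, then
$$
\max K'<\min L>\max K<\min L'.
$$
The pairs $K'\prec L$ and $K\prec L'$ were available when $K\prec L$ was chosen, so their gaps are no smaller than its gap. Thus
$$
\ell(\max K')\le\ell(\max K)<\ell(\min L)\le\ell(\min L').
$$
Lemma 2 gives $K'\prec L'$, contradicting freeness. This proves (1).

Since $k=\tau_G(S)$, extending each final chain to a cell gives a smallest repair. There are at most $N$ merges, each found by inspecting at most $N^2$ pairs, so the procedure runs in polynomial time. $\square$

## 3 Hardness directly from satisfiability

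We use Cook's theorem [10]: deciding whether a Boolean formula in conjunctive normal form is satisfiable is NP-complete.

*Proof of Theorem 1(2).* The order $X,Y,Z,A,B,C$ is a perfect elimination order and the largest cliques have size three, so $G$ is chordal of treewidth two. There are only $8n^3$ cells, while the input lists the $n^3$ configurations on $ABC$. A repair is therefore a certificate checkable in polynomial time, and the problem is in NP.

*Required pairs.* Given $D_{AB},D_{AC},D_{BC}\subseteq[n]^2$, a *pair cover* is a set of triples $(a,b,c)\in[n]^3$ whose projections to $AB$, $AC$, $BC$ contain these three sets. As in [1], let $S$ consist of all cells that cover none of the configurations
$$
D_{AB}\times\{1\}\ \text{ on } ABX,\qquad
D_{AC}\times\{1\}\ \text{ on } ACY,\qquad
D_{BC}\times\{1\}\ \text{ on } BCZ .
$$
These are exactly the missing configurations, because any other configuration on a maximal clique extends to a cell of $S$ when the unassigned bits are set to $0$. In particular, $S$ is nonempty. Dropping the bits from a repair gives a pair cover. Appending $(1,1,1)$ to the triples of a pair cover gives cells covering everything missing. Hence $\tau_G(S)$ is the least size of a pair cover.

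*Construction.* Take a formula $\varphi_1\wedge\dots\wedge\varphi_m$, with $m\ge1$ clauses, on a nonempty set $W$ of Boolean variables. Let $J=\{1,\dots,2m\}$, with addition modulo $2m$. For $w\in W$ and $i\in J$, introduce a symbol $c_{w,i}$. With two further symbols $\top$ and $*$, put
$$
h_{w,i}=\begin{cases}
\top&\text{if $i=2j$ and $\varphi_j$ contains the literal $w$,}\\
\top&\text{if $i=2j-1$ and $\varphi_j$ contains the literal $\neg w$,}\\
*&\text{otherwise.}
\end{cases}
$$
Set $n=2m|W|+2$, and identify each of $W\cup\{\top,*\}$, $J$ and $\{c_{w,i}\}$ with a subset of $[n]$. For all $w\in W$, $i\in J$ and $j\in[m]$, require the following pairs:
$$
\begin{array}{lll}
D_{AC}:&(w,\,c_{w,i}),&(h_{w,i},\,c_{w,i}),\\
D_{BC}:&(i,\,c_{w,i}),&(i+1,\,c_{w,i}),\\
D_{AB}:&(w,\,i),&(\top,\,2j).
\end{array}
$$
Put $k=2|W||J|$. These sets and the support $S$ can be listed in polynomial time. We show that a pair cover of size at most $k$ exists exactly when the formula is satisfiable.

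*Correctness.* Covering $D_{AC}$ takes at least two triples ending in each $c_{w,i}$. This exhausts the budget $k$, so there are exactly two for each $c_{w,i}$ and no others. Their first coordinates are $w$ and $h_{w,i}$. To cover $D_{BC}$, their second coordinates must be the distinct values $i$ and $i+1$, in some order. Record that order by a truth value $t_{w,i}$:
$$
\begin{array}{lll}
t_{w,i}\text{ true}:&(h_{w,i},\,i,\,c_{w,i}),&(w,\,i+1,\,c_{w,i}),\\
t_{w,i}\text{ false}:&(w,\,i,\,c_{w,i}),&(h_{w,i},\,i+1,\,c_{w,i}).
\end{array} \tag{2}
$$
Conversely, every choice of the values $t_{w,i}$ gives $k$ triples covering $D_{AC}$ and $D_{BC}$. It remains to see when they cover $D_{AB}$.

By (2), the pair $(w,i)$ is covered exactly when $t_{w,i}$ is false or $t_{w,i-1}$ is true, that is, when $t_{w,i}\Rightarrow t_{w,i-1}$. These implications hold all around the cycle $J$ exactly when $t_{w,i}$ has a value $t_w$ independent of $i$.

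Given this, the pair $(\top,2j)$ is covered exactly when some true $w$ has $h_{w,2j}=\top$ or some false $w$ has $h_{w,2j-1}=\top$. By the definition of $h$, this says that the assignment $(t_w)_{w\in W}$ satisfies $\varphi_j$.

Thus $\tau_G(S)\le k$ if and only if the formula is satisfiable. $\square$

## 4 A two versus three example

The smallest-gap rule in Section 2 cannot simply be omitted. Take four binary variables, the clique path $AB,BC,CD$, and
$$
S=\{1010,\ 0100,\ 1101\}.
$$
The poset has four elements and exactly three relations:
$$
(1,00)<(2,00),\qquad (2,11)<(3,11),\qquad (1,00)<(3,11).
$$
The last pair has gap two. Merging it first leaves three chains and permits no further merge. The rule instead merges the two pairs of gap one, and the resulting chains extend to the repair $\{0000,1111\}$. The antichain $\{(2,00),(2,11)\}$ shows that this repair is smallest.

## 5 Scope and remaining questions

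Both proofs keep the setting of [1], in which every cell of the Cartesian table may be added. The path argument uses this to extend a chain to a cell, and the reduction needs $n$ to grow. We do not settle the questions raised in [1] about weighted cells, forbidden cells, nonchordal models or the classification of tractable branching clique trees.
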